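# When Do Flat Submodels Certify the Full Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Resource-aware minimax training minimizes the worst-case loss of randomly pruned submodels within a perturbation radius $\delta$. The deployed model, however, is the full one, which no client evaluates. We ask how large $\delta$ must be for the submodel objective to bound the loss and the sharpness of the full model. We prove that a small perturbation of the surviving weights can *undo* random unit pruning exactly on any batch, provided that each hidden layer keeps at least twice as many units as there are examples. This holds for every depth, activation function and data distribution. For depth $r$, remaining rate $s\ge 1/r$ and unit norms at most $\rho$, the critical radius has order $\delta_*=\rho\sqrt{rs(1-s)}$. Below this order, almost all submodels can be robustly correct while the full ReLU network is always wrong. Above it, the worst ratio of the full loss to the submodel objective is $\Theta(1+B\delta_*^2/\delta^2)$, where $B$ examples share one perturbation. As a consequence, the full model obeys a generalization bound with the parameter count of a submodel.

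## 1 Introduction

Submodel training lets clients with limited resources train a network that none of them can hold. *SubDisMO* (Anonymous) combines it with sharpness-aware minimization. Each client receives a random submodel $\theta_S$ and perturbs the surviving weights against a mini-batch $\xi$. The ascent step approximates the inner problem of

$$\min_\theta\ \Phi_\delta(\theta),\qquad \Phi_\delta(\theta)=\mathbb E_{S,\xi}\sup_{\|\epsilon\|\le\delta}f(\theta_S+\epsilon;\xi).\tag{1}$$

The premise is that flat submodels yield a good full model. This raises a question: **for which radii does a small value of (1) force the full model to be accurate and flat?**

There are two obstacles. *1) On the geometric side,* the full model is not in the perturbation ball of a proper submodel, since $\epsilon$ cannot revive a pruned unit. *2) On the analytical side,* errors propagated through a deep network are multiplied by the layer norms. Moreover, a random mask may delete the only unit that responds to some example.

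We overcome both by using the adversary in (1) to reconstruct the full model. It overwrites at most $B$ surviving units per layer with copies of pruned units and applies a least-squares correction. Each layer is then exact on the batch, so no error propagates.

Our contributions are as follows.

- We bound the norm of an exact repair of a random submodel (Theorem 1). It follows that (1) controls both the loss and the sharpness-aware loss of the full model (Theorem 2).
- We determine the critical radius and the worst-case ratio up to absolute constants, simultaneously in the depth, remaining rate, unit norm and batch size (Theorem 3).
- We derive a generalization bound for the full model whose dimension term counts only the parameters of one submodel (Theorem 4).

In particular, mini-batching matters. If one perturbation is shared by a client's entire distribution, as in the original formulation of *SubDisMO*, no radius independent of the width gives a guarantee (Corollary 2).

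## 2 Related work

Analyses of submodel training pass from the masked objective to the full one at the cost of a residual term. This term depends on the norm of the pruned weights (Zhou et al., 2023) or on their number (Deng et al., 2025). Lemma 5 of the *SubDisMO* paper compares a perturbed submodel with the full model. Its right-hand side vanishes at $\epsilon=0$, so it does not account for pruning, and we do not use it.

For two-layer networks and convex losses, Jensen's inequality bounds the loss of the rescaled full model by the dropout loss; see Mianjy & Arora (2020). Helmbold & Long (2017) show that this comparison can fail once dropout is followed by a ReLU. The closest positive result for deep networks that we know is that of Kuditipudi et al. (2019). They show that dropout approximately preserves a Lipschitz loss, assuming layer cushions, interlayer smoothness and well-spread activations. Our comparison uses the perturbed objective and needs none of these assumptions. Na et al. (2022) study the opposite implication empirically, namely that flat full models can be pruned. The benefit of small perturbation batches was observed by Foret et al. (2021) and studied by Andriushchenko & Flammarion (2022).

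Our proof borrows three ideas. Wei & Ma (2020) use perturbations at every layer to avoid products of norms. Mariet & Sra (2016) prune by choosing units determinantally and refitting their outgoing weights. Dereziński et al. (2019) debias least squares by adding a few volume-sampled points to an ordinary sample. In our setting the mask is uniform and cannot be chosen, and the quantity to control is the *distance* to an exact repair.

## 3 Methodology

A network $\theta=(W_1,\dots,W_r)$, with $W_j\in\mathbb R^{h_j\times h_{j-1}}$, computes

$$a_0=x,\qquad a_j=\phi(W_ja_{j-1})\quad(1\le j<r),\qquad F(\theta,x)=W_ra_{r-1}.$$

Here $\phi:\mathbb R\to\mathbb R$ is arbitrary and acts coordinatewise. The norm of a list of weight matrices is the Euclidean norm of all its entries.

A mask keeps a uniformly random set $S_j$ of $k_j=s_jh_j$ units in hidden layer $j$, independently across layers. Inputs and outputs are kept, so $s_0=s_r=1$. The submodel and the full model are

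$$\theta_S=(W_j[S_j,S_{j-1}])_{j\le r},\qquad \bar\theta=(s_{j-1}W_j)_{j\le r}.$$

The second formula is the usual weight-scaling rule. For ReLU networks, $F(\bar\theta,\cdot)$ is a positive multiple of $F(\theta,\cdot)$, so scaling changes no predicted label.

A batch $\xi$ consists of $B$ i.i.d. examples, independent of the mask. We write $f(w;\xi)$ for the batch average of $\ell(F(w,x),y)$, where $\ell\ge0$ is any loss. In (1), $\epsilon$ has the shape of $\theta_S$. The quantities we wish to bound are

$$\Psi_\tau(\theta)=\mathbb E_\xi\sup_{\|e\|\le\tau}f(\overline{\theta+e};\xi),\qquad \mathcal L(\theta)=\Psi_0(\theta).$$

All functions whose expectations we take are assumed measurable. We treat one client. Since only that client's own mask distribution enters, the inequalities can be averaged over clients however their masks overlap.

Algorithm 1 describes the adversary. It is a device of the proof, and clients do not run it.

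> **Algorithm 1: Exact repair.** Input: $\theta$, $e$, the mask $S$ and $B$ examples.
>
> Independently for each hidden layer $j$:
>
> 1. Fix $U\in\mathbb R^{h_j\times B}$ with orthonormal columns whose span contains the $B$ activation vectors of $\overline{\theta+e}$ in this layer. This choice does not depend on $S$.
> 2. Independently of $S$, draw a set $J$ of $B$ rows with probability $\det(U_J)^2$.
> 3. Form $T_j$ from $S_j$ by inserting $J\setminus S_j$ and deleting a uniformly random subset of $S_j\setminus J$ of the same size. Let $\sigma_j:S_j\to T_j$ be a bijection fixing $S_j\cap T_j$.
> 4. Let $M_j$ be the diagonal indicator matrix of $T_j$, and put $Q_j=U(U^\top M_jU)^{-1}U^\top M_j$.
>
> For $j\in\{0,r\}$, put $T_j=S_j$, $\sigma_j=\mathrm{id}$ and $M_j=Q_j=I$.
>
> For $1\le j\le r$, abbreviate $(s,M,Q)=(s_{j-1},M_{j-1},Q_{j-1})$. Let $w_u,e_u$ be row $u$ of layer $j$ of $\theta,e$. For $u\in T_j$, set
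> $$v_u=se_uQ+\begin{cases}w_uM+w_u(sI-M)Q,&u\in S_j,\\ sw_uQ,&u\notin S_j.\end{cases}\tag{2}$$
> Give the connection $(i,i')\in S_j\times S_{j-1}$ the weight $v_{\sigma_j(i)}(\sigma_{j-1}(i'))$.

The probabilities in Step 2 sum to one by Cauchy–Binet. The inverse in Step 4 exists because $J\subseteq T_j$.

## 4 Theoretical analysis

**Assumption 1** *(Submodel width).* Every hidden layer has $k_j\ge2B$.

**Definition 1** *(Repair radius).* Let $\alpha_j$ be the sum of the $B$ largest squared row norms of $W_j$. Let $\beta_j$ be the sum of the $B$ largest squared column norms of $W_{j+1}$. Define

$$\Delta_B(\theta)^2=18\sum_{j=1}^{r-1}(1-s_j)(s_{j-1}\alpha_j+s_{j+1}\beta_j).$$

Thus $\Delta_B$ charges for $B$ incoming and $B$ outgoing weight vectors per layer, however many units were pruned.

### 4.1 Flatness of the full model

**Theorem 1** *(Exact repair).* Let Assumption 1 hold. Fix $\theta$, $e$ and inputs $x_1,\dots,x_B$, and put

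$$D(S)=\inf\big\{\|\epsilon\|:\ F(\theta_S+\epsilon,x_b)=F(\overline{\theta+e},x_b)\text{ for all }b\le B\big\}.$$

Then $(\mathbb E_SD(S)^2)^{1/2}\le\Delta_B(\theta)+\|e\|$.

**Theorem 2** *(Flat submodels give a flat full model).* Let Assumption 1 hold. If $\tau\ge0$ and $\delta>\Delta_B(\theta)+\tau$, then

$$\Psi_\tau(\theta)\le\Big(1-\frac{(\Delta_B(\theta)+\tau)^2}{\delta^2}\Big)^{-1}\Phi_\delta(\theta).$$

**Corollary 1** *(Large batches).* Let $1\le b\le B$. If every hidden layer has $k_j\ge2b$ and $\delta>\Delta_b(\theta)$, then

$$\mathcal L(\theta)\le\frac Bb\Big(1-\frac{\Delta_b(\theta)^2}{\delta^2}\Big)^{-1}\Phi_\delta(\theta).$$

The proofs are in Appendix B.

**Remark 1** *(Impact of width).* Suppose that all hidden widths are at least $h$. Suppose also that each unit's squared incoming and outgoing norms are at most $c$ times the corresponding layer averages. Then

$$\Delta_B(\theta)\le6\|\theta\|\sqrt{cB/h}.$$

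At a fixed remaining rate, the pruned weights have norm of order $\|\theta\|$. The repair is smaller by a factor of order $\sqrt{h/(cB)}$, at every depth.

### 4.2 The critical radius

Fix $r\ge3$, a rational $s\in[1/r,1)$, a bound $\rho>0$ and a batch size $B$. Put

$$\delta_*=\rho\sqrt{rs(1-s)}.$$

Call a depth-$r$ ReLU network *admissible* if all hidden remaining rates equal $s$, Assumption 1 holds, and the incoming and outgoing weight vectors of every hidden unit have norm at most $\rho$.

**Definition 2** *(Price of pruning).* Let $\kappa(\delta)$ be the least constant such that $\mathcal L(\theta)\le\kappa(\delta)\Phi_\delta(\theta)$ for all admissible networks, data distributions and nonnegative losses. Put $\kappa(\delta)=\infty$ if there is none.

**Theorem 3** *(Three regimes).*

1. If $\delta\le\delta_*/5$, then $\kappa(\delta)=\infty$.
2. If $\delta\ge12\delta_*$, then
$$\max\Big\{1,\frac{B\delta_*^2}{18\delta^2}\Big\}\le\kappa(\delta)\le\max\Big\{2,\frac{576B\delta_*^2}{\delta^2}\Big\}.$$
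3. If $\delta^2>72B\delta_*^2$, then $1\le\kappa(\delta)\le(1-72B\delta_*^2/\delta^2)^{-1}$.

The lower bounds hold for the $0$–$1$ loss. The upper bounds hold for every activation function.

**Corollary 2** *(A shared perturbation gives no guarantee).* For every $\delta,\eta>0$, there are an admissible network and a distribution such that, for the $0$–$1$ loss,

$$\mathcal L(\theta)=1\qquad\text{and}\qquad\mathbb E_S\sup_{\|\epsilon\|\le\delta}\mathbb E_\xi f(\theta_S+\epsilon;\xi)\le\eta.$$

The proofs are in Appendix C.

**Remark 2** *(Impact of batch size).* In the worst case, undoing the mask costs order $\delta_*^2$ in squared norm per example. An adversary of radius $\delta$ can therefore expose the behavior of the full model on about $\delta^2/\delta_*^2$ examples. The three regimes correspond to none, part and all of the batch.

### 4.3 Generalization bound of the full model

Let $p=\sum_jk_jk_{j-1}$ be the number of parameters of a submodel. Let $\widehat\Phi_\delta$ be (1) with the expectation over $\xi$ replaced by an average over $d$ independent batches.

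**Theorem 4.** Let Assumption 1 hold and let $0\le\ell\le1$. Fix $R,\delta>0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, every $\theta$ with $\|\theta\|\le R$ and $\Delta_B(\theta)\le\delta/6$ satisfies

$$\mathcal L(\theta)\le3\widehat\Phi_\delta(\theta)+3\,\frac{p\ln(1+6R/\delta)+\ln(1/\zeta)}d.$$

The proof is in Appendix D. The bound contains neither the parameter count of the full model nor a product of layer norms.

## 5 Conclusion

Flat submodels certify the full model once the adversary can afford to undo the mask. In the worst case this takes a radius of order $\rho\sqrt{rs(1-s)}$ for one example, and $\sqrt B$ times that for a batch. Both orders are necessary and sufficient. The perturbation in resource-aware minimax training therefore does more than regularize the submodels: it ties their objective to the deployed network.

## Appendix

### A Preliminary lemmas

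**Lemma 1** *(Dereziński & Warmuth, 2018, Section 2.2).* Let $U\in\mathbb R^{h\times B}$ have orthonormal columns, and let $B\le k\le h$. Draw a set $T$ of $k$ rows with probability proportional to $\det(U_T^\top U_T)$. Then

$$\mathbb E(U_T^\top U_T)^{-1}\preceq\frac{h-B+1}{k-B+1}I.$$

**Lemma 2** *(Ben-Tal & Teboulle, 1990).* Let $V\in\mathbb R^{h\times B}$ have rank $B$, and let $I_J\in\mathbb R^{B\times h}$ select the coordinates in $J$. Then

$$(V^\top V)^{-1}V^\top=\sum_{|J|=B,\ \det V_J\ne0}\frac{\det(V_J)^2}{\det(V^\top V)}V_J^{-1}I_J.$$

**Proof.** Let $V'$ be $V$ with column $i$ replaced by a vector $y$. By Cramer's rule, coordinate $i$ of $(V^\top V)^{-1}V^\top y$ is $\det(V^\top V')/\det(V^\top V)$. Expand the numerator by Cauchy–Binet and apply Cramer's rule to each invertible $V_J$. ∎

For $c\in\mathbb R_+^h$, let $\operatorname{top}(c)$ be the sum of its $B$ largest entries.

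**Lemma 3.** Consider one hidden layer of Algorithm 1 with $k\ge2B$, and omit the layer index.

**(a)** $QU=U$ and $QM=Q$.

**(b)** For $c\in\mathbb R_+^h$, both $\mathbb E\sum_{i\in T\setminus S}c_i$ and $\mathbb E\sum_{i\in S\setminus T}c_i$ are at most $(1-s)\operatorname{top}(c)$.

**(c)** For a fixed row vector $w$, $\ s^2\,\mathbb E\|wQ\|^2\le\min\{1,2s\}\|w\|^2$.

**(d)** For a fixed matrix $W$ with squared column norms $c$, $\ \mathbb E\|W(sI-M)Q\|_F^2\le4(1-s)\operatorname{top}(c)$.

**Proof.** Part (a) is immediate.

For (b), put $\pi_i=\Pr(i\in J)$. Then $\Pr(i\in T\setminus S)=(1-s)\pi_i$. Given $J$, the set $S\setminus T$ has expected size $(1-s)B$, avoids $J$, and has a law invariant under permutations of $J^c$. Hence

$$\Pr(i\in S\setminus T)=(1-s)\pi_i',\qquad\pi_i'=(1-\pi_i)\frac B{h-B}.$$

Both $\pi$ and $\pi'$ have entries in $[0,1]$ that sum to $B$. This proves (b).

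By the same symmetry, given $J$, the set $T$ is uniform among the $k$-sets containing $J$. Therefore

$$\Pr(J,T)=\det(U_J)^2\Big/\binom{h-B}{k-B}\qquad(J\subseteq T).$$

Write $G=U^\top MU$. By Cauchy–Binet, $T$ has the law in Lemma 1, and $\Pr(J\mid T)=\det(U_J)^2/\det G$. Put

$$t=\frac{k-B}{h-B},\qquad P=UU^\top,\qquad Z=UG^{-1}U^\top=QQ^\top.$$

Lemma 1 gives $\mathbb EZ\preceq P/t$. Since $B\le k/2$, we have $t\ge s/2$. We also have $t\ge s^2$, because this follows from $B(h+k)\le hk$. This proves (c).

For (d), let $\Pi_J=UU_J^{-1}I_J$. Applying Lemma 2 to $MU$ and to $U$ gives

$$Q=\mathbb E[\Pi_J\mid T],\qquad\mathbb EQ=\mathbb E\Pi_J=P.$$

With $D_J=I_J^\top I_J$, we have $\mathbb E[M\mid J]=tI+(1-t)D_J$ and $D_J\Pi_J=D_J$. Consequently,

$$\mathbb E[MQ]=\mathbb E[M\Pi_J]=tP+(1-t)\operatorname{diag}(\pi).$$

As $Q=ZM$, it follows that

$$\begin{aligned}\mathbb E[(sI-M)Z(sI-M)]&=s^2\mathbb EZ-s\,\mathbb E[Q+Q^\top]+\mathbb E[MQ]\\&\preceq\frac{(s-t)^2}tP+(1-t)\operatorname{diag}(\pi).\end{aligned}\tag{3}$$

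The coefficients satisfy

$$\frac{(s-t)^2}t=\frac{(1-s)^2B^2}{(h-B)(k-B)}\le2(1-s)\frac Bh,\qquad1-t=\frac{(1-s)h}{h-B}\le2(1-s).$$

Multiply (3) by $W$ on the left and $W^\top$ on the right, and take traces. Both $(B/h)\|W\|_F^2$ and $\sum_i\pi_ic_i$ are at most $\operatorname{top}(c)$, which gives (d). ∎

### B Flatness of the full model

**Proof of Theorem 1.** The pairs $(S_j,T_j)$ are independent across layers, because the matrices $U$ do not depend on the mask. For the input layer, where $s=1$ and $M=Q=I$, the conclusions of Lemma 3 that we use hold trivially.

*Exactness.* Let $a_j$ be the activations of $\overline{\theta+e}$ on one of the $B$ inputs. By Lemma 3(a), $Q_{j-1}a_{j-1}=a_{j-1}$, and each $v_u$ in (2) is supported on $T_{j-1}$. In both cases of (2),

$$v_ua_{j-1}=s_{j-1}(w_u+e_u)a_{j-1}.$$

By induction on $j$, unit $i\in S_j$ of the repaired submodel has the preactivation, and hence the activation, of unit $\sigma_j(i)$ of $\overline{\theta+e}$. Since $\sigma_r$ is the identity, the outputs agree.

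*Cost.* Write the repaired submodel as $\theta_S+\epsilon'+\epsilon''$, where $\epsilon''$ collects the terms $se_uQ$ in (2). Reindexing by $\sigma_{j-1}$ preserves the norm of a vector supported on $T_{j-1}$. Lemma 3(c) therefore gives $\mathbb E\|\epsilon''\|^2\le\|e\|^2$.

Now fix $j$, and let $S,T,s,M,Q$ without indices refer to layer $j-1$.

A row $i\in S_j\cap T_j$ of $\epsilon'_j$ is a sum of three vectors: the inserted weights, the negatives of the overwritten weights, and the least-squares correction. Its squared norm is at most

$$3\sum_{u\in T\setminus S}w_{iu}^2+3\sum_{u\in S\setminus T}w_{iu}^2+3\|w_i(sI-M)Q\|^2.$$

Sum this bound over all $i\in S_j$. Each row belongs to $S_j$ with probability $s_j$, independently of layer $j-1$. By Lemma 3(b) and (d), the expected sum is at most $18s_j(1-s_{j-1})\beta_{j-1}$. It is zero for $j=1$.

A row $i\in S_j\setminus T_j$ has squared norm at most

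$$2s^2\|w_{\sigma_j(i)}Q\|^2+2\sum_{u\in S}w_{iu}^2.$$

By Lemma 3(c), its expectation over layer $j-1$ is at most $4s\|w_{\sigma_j(i)}\|^2+2s\|w_i\|^2$. Lemma 3(b) for layer $j$ bounds the expected sum over these rows by $6s_{j-1}(1-s_j)\alpha_j$. There are no such rows for $j=r$.

Summing over $j$ gives $\mathbb E\|\epsilon'\|^2\le\Delta_B(\theta)^2$. Since $D(S)\le\|\epsilon'+\epsilon''\|$, Minkowski's inequality completes the proof. ∎

**Proof of Theorem 2.** Fix $\xi$ and $e$ with $\|e\|\le\tau$. By Theorem 1 and Markov's inequality, $D(S)<\delta$ with probability at least $1-(\Delta_B+\tau)^2/\delta^2$. As the loss is nonnegative,

$$\mathbb E_S\sup_{\|\epsilon\|\le\delta}f(\theta_S+\epsilon;\xi)\ge\Big(1-\frac{(\Delta_B+\tau)^2}{\delta^2}\Big)f(\overline{\theta+e};\xi).$$

Take the supremum over $e$, and then the expectation over $\xi$. ∎

**Proof of Corollary 1.** If $\xi'$ consists of the first $b$ examples of $\xi$, then $f(w;\xi)\ge(b/B)f(w;\xi')$. Apply Theorem 2 with batch size $b$ and $\tau=0$. ∎

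### C The critical radius

The lower bounds come from a network that detects its own pruning. Every intermediate layer tests whether the preceding layer is intact, and one failed test determines the output.

**Lemma 4.** For all $\delta,\eta>0$ and $n\ge1$, there is an admissible network on $\mathbb R^n$ with scalar output and the following properties.

1. The full model is negative on all $n$ standard basis vectors.
2. With probability at least $1-\eta$ over $S$, every $\epsilon$ with $\|\epsilon\|\le\delta$ has $F(\theta_S+\epsilon,x)\le0$ for at most $18\delta^2/\delta_*^2$ basis vectors $x$.

**Proof.** By homogeneity, we may rescale $\rho$ and $\delta$ together and assume $\rho=\sqrt2$. Let $H\to\infty$ through integers with $sH\in\mathbb N$. All asymptotic notation is for fixed $n,r,s,\delta$. It is uniform over the inputs, the perturbations and the good masks defined below.

*Step 1: Construction.* Each hidden layer consists of $2n+1$ groups of $H$ units. There are a *carrier* group and a *detector* group for each basis vector $x$, and one *alarm* group. Detector and alarm units are called *monitors*. Put $\lambda=(n+1)^{-1/2}$. Let $\chi=1$ if $s\le1/2$, and $\chi=-1$ otherwise. The nonzero weights are as follows.

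| Layer | From | To | Weights |
|---|---|---|---|
| $1$ | input coordinate $x$ | carrier group $x$ | all $1$ |
| $2,\dots,r-1$ | carrier group $x$ | carrier group $x$ | $H^{-3/4}\mathbf 1\mathbf 1^\top$ |
| $2,\dots,r-1$ | carrier group $x$ | detector group $x$ | $\chi(I-\mathbf 1\mathbf 1^\top/H)$ |
| $2,\dots,r-1$ | monitors | alarm group | all $\lambda H^{-1/2}$ |
| $r$ | monitors | output | all $1$ |
| $r$ | carriers | output | all $-H^{-1/2}$ |

Every hidden unit has squared incoming and outgoing norms at most $2$. Hence the network is admissible for large $H$.

In the full model on input $x$, carrier group $x$ is constant and positive in every layer, and all other hidden units are zero. The output is therefore negative.

*Step 2: Good masks.* Let $K_j(x)\subseteq[H]$ index the surviving units of carrier group $x$ in layer $j$. For $j\ge2$, let $\Lambda_j(x)$ index those surviving units of detector group $x$ whose index lies inside $K_{j-1}(x)$ if $\chi=1$, and outside it if $\chi=-1$.

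Each $|K_j(x)|$ has mean $sH$, as does the number of surviving alarm units in a layer. Each $|\Lambda_j(x)|$ has mean $s^2H$ if $\chi=1$, and $s(1-s)H$ otherwise. Call a mask *good* if all these counts are within $H^{3/4}$ of their means.

Each count is a sum of $H$ indicators with nonpositive pairwise covariances, so its variance is at most $H$. By Chebyshev's inequality, the mask is good with probability $1-o(1)$.

Fix a good mask, a perturbation with $\|\epsilon\|\le\delta$ and a basis vector $x$. Let $a_j$ be the activations of the perturbed submodel, and let $\nu_j\ge0$ be the sum of its monitor activations in layer $j$. Call layer $j$ *raised* if $\nu_j>H^{1/6}\|a_j\|$.

*Step 3: A raised layer forces a positive output.* The carrier-to-carrier block has operator norm at most $H^{1/4}$. The carrier-to-detector block has operator norm at most $1$. Thus, for $2\le j\le r-1$,

$$\|a_j\|\le(H^{1/4}+1+\delta)\|a_{j-1}\|+\nu_{j-1}.$$

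Summing the alarm preactivations and using $\max\{z,0\}\ge z$ gives

$$\nu_j\ge(s-o(1))\lambda\sqrt H\,\nu_{j-1}-\delta\sqrt H\,\|a_{j-1}\|.$$

If layer $j-1$ is raised, these inequalities give

$$\|a_j\|=O(H^{1/12})\,\nu_{j-1},\qquad \nu_j\ge\tfrac12s\lambda\sqrt H\,\nu_{j-1}>0.$$

So layer $j$ is raised as well, for large $H$. If layer $r-1$ is raised, the output is at least $\nu_{r-1}-(\sqrt n+\delta)\|a_{r-1}\|>0$.

From now on, suppose that the output on $x$ is nonpositive. Then no layer is raised.

*Step 4: The carrier dominates.* Let $u_j(x)$ be the unit vector proportional to the indicator of the surviving units of carrier group $x$ in layer $j$. We claim that $a_j\ne0$ and

$$a_j/\|a_j\|=u_j(x)+o(1).\tag{4}$$

For $j=1$, this follows from $\|a_1-\sqrt{|K_1(x)|}\,u_1(x)\|\le\delta$.

Assume (4) for $j-1$, and divide the preactivation of layer $j$ by $\|a_{j-1}\|$. The carrier-to-carrier block contributes $H^{1/4}(su_j(x)+o(1))$. Since layer $j-1$ is not raised, all other contributions have total norm at most $1+\delta+H^{1/6}$. ReLU is positively homogeneous, is $1$-Lipschitz and fixes $u_j(x)$. Hence

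$$a_j=\|a_{j-1}\|H^{1/4}\big(su_j(x)+o(1)\big),$$

which proves (4). It also gives

$$\nu_j\le H^{1/6}\|a_j\|=O(H^{5/12})\|a_{j-1}\|.\tag{5}$$

*Step 5: The adversary pays in every layer.* Fix $2\le j\le r-1$ and write $W=W_j[S_j,S_{j-1}]$. Let $v$ be the unit vector proportional to the indicator of the detector units $\Lambda_j(x)$. By (5),

$$v^\top(W+\epsilon_j)\frac{a_{j-1}}{\|a_{j-1}\|}\le\frac{\nu_j}{\sqrt{|\Lambda_j(x)|}\,\|a_{j-1}\|}=o(1).$$

Since $\|v^\top(W+\epsilon_j)\|\le1+\delta$, equation (4) yields

$$v^\top(W+\epsilon_j)u_{j-1}(x)\le o(1).\tag{6}$$

On the other hand, with $K=K_{j-1}(x)$ and $\Lambda=\Lambda_j(x)$,

$$v^\top Wu_{j-1}(x)=\begin{cases}\sqrt{|\Lambda|/|K|}\,(1-|K|/H)=\sqrt s\,(1-s)+o(1),&\chi=1,\\[2pt]\sqrt{|\Lambda|/|K|}\;|K|/H=s\sqrt{1-s}+o(1),&\chi=-1.\end{cases}$$

By the choice of $\chi$, the square of the limit is at least $s(1-s)/2$. For large $H$, (6) therefore forces

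$$\|\epsilon_ju_{j-1}(x)\|^2\ge s(1-s)/3.$$

For fixed $j$, the vectors $u_{j-1}(x)$ are orthonormal as $x$ varies. If $q$ basis vectors have nonpositive output, then

$$\delta^2\ge\sum_{j=2}^{r-1}\|\epsilon_j\|_F^2\ge q(r-2)\frac{s(1-s)}3\ge\frac{q\delta_*^2}{18},$$

using $r-2\ge r/3$ and $\delta_*^2=2rs(1-s)$. ∎

**Proof of Theorem 3.** For an admissible network and $1\le b\le B$, Definition 1 and $rs\ge1$ give

$$\Delta_b(\theta)^2\le36(1-s)\big(1+(r-2)s\big)b\rho^2\le72b\delta_*^2.$$

The upper bound in part 3 follows from Theorem 2.

For part 2, take $b=\min\{B,\lfloor\delta^2/(144\delta_*^2)\rfloor\}\ge1$. Corollary 1 gives $\kappa(\delta)\le2B/b$. Either $b=B$ or $b\ge\delta^2/(288\delta_*^2)$, which proves the upper bound.

For the lower bounds, take the network of Lemma 4. Let the input be a uniformly random basis vector with label $+1$, and use the loss $\mathbf 1[yF\le0]$. Then $\mathcal L(\theta)=1$. A batch contains a repeated example with probability at most $B^2/n$. Hence

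$$\Phi_\delta(\theta)\le\min\Big\{1,\ \eta+\frac{B^2}n+\frac{\lfloor18\delta^2/\delta_*^2\rfloor}B\Big\}.$$

Let $\eta\to0$ and $n\to\infty$. This gives the lower bounds in parts 2 and 3. If $\delta\le\delta_*/5$, the floor is zero, which gives part 1. ∎

**Proof of Corollary 2.** For the same network and distribution, the objective with a shared perturbation is at most $\eta'+18\delta^2/(n\delta_*^2)$, where $\eta'$ is the failure probability in Lemma 4. Take $\eta'=\eta/2$ and $n$ large. ∎

### D Generalization bound

**Proof of Theorem 4.** For $w\in\mathbb R^p$, put $g_t(w,\xi)=\sup_{\|\epsilon\|\le t}f(w+\epsilon;\xi)$. Write $\widehat{\mathbb E}$ for the average over the $d$ batches. Choose a $\delta/3$-net $\mathcal N$ of the radius-$R$ ball in $\mathbb R^p$ with $|\mathcal N|\le(1+6R/\delta)^p$.

A random variable $X\in[0,1]$ satisfies $\mathbb E\exp(-X)\le\exp(-c_0\mathbb EX)$, where $c_0=1-\exp(-1)$. By Markov's inequality and a union bound, with probability at least $1-\zeta$, all $w'\in\mathcal N$ satisfy

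$$c_0\,\mathbb Eg_{2\delta/3}(w',\xi)\le\widehat{\mathbb E}g_{2\delta/3}(w',\xi)+\frac{\ln(|\mathcal N|/\zeta)}d.$$

If $\|\theta\|\le R$, every submodel $\theta_S$ is within $\delta/3$ of some $w'\in\mathcal N$. For this $w'$,

$$g_{\delta/3}(\theta_S,\xi)\le g_{2\delta/3}(w',\xi)\le g_\delta(\theta_S,\xi).$$

Averaging over $S$ gives

$$c_0\Phi_{\delta/3}(\theta)\le\widehat\Phi_\delta(\theta)+\frac{\ln(|\mathcal N|/\zeta)}d.$$

If $\Delta_B(\theta)\le\delta/6$, Theorem 2 gives $\mathcal L(\theta)\le\frac43\Phi_{\delta/3}(\theta)$. Finally, $4/(3c_0)<3$. ∎

### E Additional discussion

**Limitations.** The results concern the exact inner maximum in (1). They do not show that one ascent step finds the repair, or that training produces a small $\Delta_B$. The guarantee is informative for wide networks whose individual units have small norms. If unit norms are of order one, the sufficient radius is far larger than the values near $0.1$ used in the *SubDisMO* experiments.

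We treat uniform unit masks in bias-free feed-forward networks, and leave masks on individual weights open. The lower bounds are worst-case over widths. The constants are not optimized, and the transition between $\delta_*/5$ and $12\delta_*$ is not located more precisely.
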